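# Weak limits of composite and Fejér monotone schemes cannot in general be recovered in norm: optimal error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an infinite-dimensional separable Hilbert space, and let $\Omega\neq\emptyset$ be the set of common solutions of an equilibrium problem and a variational inclusion. Under the usual monotonicity assumptions, iterating the composite of their forward-backward operators from $x_0$ gives a sequence converging weakly to a point $W\in\Omega$. A vanishing steepest descent step makes the convergence strong, but changes the limit. We prove that this change is unavoidable, and we determine exactly how well $W$ can be approximated in norm.

Given finitely or countably many numbers $r_i\ge0$, there are iterative methods $\{y^i_n\}$ such that, on every problem,

$$\limsup_{n\to\infty}\|y_n^i-W\|\le r_i\operatorname{dist}(x_0,\Omega)\quad\text{for at least one } i$$

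if and only if $\sum_i r_i^2\ge 1/4$. The methods are arbitrary, except that each step uses finitely many exact explicit or implicit evaluations of the data. The same criterion holds for the limit of every deterministic Fejér monotone method that converges weakly to a solution of each continuous convex minimization problem with optimal value zero.

We also find the optimal success probability of randomized methods. Finally, we construct a computable proximal iteration whose weak limit is not the strong limit of any computable sequence.

**MSC:** 47J25; 47H09; 65K15; 90C60

**Keywords:** composite scheme; equilibrium problem; variational inclusion; Fejér monotonicity; weak limit; strong convergence; Hilbert space

## 1 Introduction

Let $\Omega$ be the set of common solutions of an equilibrium problem and a variational inclusion in a Hilbert space $H$, and let

$$T=J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B)$$

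be the composite of the two associated forward-backward operators. Yao, Kang, Cho and Liou [1] studied the implicit and explicit schemes

$$x_t=[I-t(F-\gamma f)]Tx_t,\qquad x_{k+1}=[I-\alpha_k(F-\gamma f)]Tx_k. \tag{1.1}$$

Both converge strongly to the solution of the variational inequality for $F-\gamma f$ over $\Omega$. Without the factor in brackets one has the iteration

$$x_{k+1}=Tx_k, \tag{1.2}$$

which converges weakly to a point $W\in\Omega$.

The convergence in (1.2) need not be strong. Counterexamples for iterations of this kind are due to Genel and Lindenstrauss [2], Baillon [3], Güler [4] and Hundal [5]. Recently Bauschke and Tung [6] showed that even the Cesàro means of firmly nonexpansive iterates can fail to converge strongly. Such examples motivate anchoring [7, 8], hybrid projection [9, 10], viscosity [11] and hybrid steepest descent [12] methods.

Like (1.1), each of these remedies has two effects: it makes the convergence strong, and it replaces $W$ by the solution of a variational inequality. We ask whether the first effect can be had without the second. There are two reasons to hope so. By Mazur's lemma, some convex combinations of the $x_k$ converge strongly to $W$. Also, $P_\Omega x_k\to W$ strongly [13], and each $P_\Omega x_k$ is the limit of (1.1) with $F=I$ and $\gamma f\equiv x_k$. Thus two successive limits reach $W$ in norm.

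We show that, in infinite dimension, one limit is not enough. Put $d=\operatorname{dist}(x_0,\Omega)$.

1. The smallest asymptotic error $\limsup_n\|y_n-W\|$ that one method can guarantee is $d/2$. For the best of $L$ methods it is $d/(2\sqrt L)$. No countable family contains, for every problem, a method converging strongly to $W$ (Theorem 3.4).
2. The best probability with which a randomized method can guarantee error at most $rd$ is $1/\lceil 1/(4r^2)\rceil$. For $r=0$ it is zero (Theorem 3.5).
3. The missing information is one number. If $\|W-P_\Omega x_0\|/d$ is supplied, then an explicit combination of (1.1) and (1.2) converges strongly to $W$ (Theorem 3.3).

The lower bounds already hold for convex minimization. They remain true when (1.2) is replaced by any weakly convergent method that is Fejér monotone or has nonnegative inertia, in the sense of Remark 3.1. The counterexamples [2–6] concern particular schemes, whereas here both the scheme defining $W$ and the scheme approximating it are arbitrary within these classes.

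The closest general results known to us come from computability theory. Neumann [14] showed that finding some fixed point of a nonexpansive mapping on the unit ball of $\ell_2$ is as hard as taking one limit. Kreuzer [15] showed that weak cluster points of arbitrary bounded sequences can be harder than that. Theorem 3.11 shows that the second phenomenon occurs for the proximal point algorithm.

Several ideas in the proofs are borrowed. Turning an iterate slowly, with little loss of norm, is the mechanism of [3, 5]. Building the problem in response to the method is the resisting oracle of [16]. The diagonal argument is of the kind used for limit computations in [17, 18], and the density argument for randomized methods is also familiar from computability theory. A known bound on the norm is a classical regularizing device [19].

## 2 Preliminaries

Let $\varphi:H\to\mathbb R$ be continuous and convex, and let $\Theta$ be a bifunction satisfying (H1)–(H5) of [1]. Let $R$ be maximal monotone, and let $A,B:H\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, respectively. The set $\Omega$ consists of the points $x$ such that

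$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0\quad\forall y\in H,\qquad 0\in Ax+Rx. \tag{2.1}$$

We assume $\Omega\ne\emptyset$, $0<\lambda<2\alpha$ and $0<\mu<2\beta$. The mappings $S_\mu$ and $J_{R,\lambda}$ are the resolvents of $(\Theta,\varphi)$ and $R$.

A sequence $\{x_k\}$ is *Fejér monotone* if $\|x_{k+1}-p\|\le\|x_k-p\|$ for all $p\in\Omega$ and all $k$. A vector $v$ is a *recession direction* of $\Omega$ if $\Omega+\mathbb R_+v\subset\Omega$.

**Lemma 2.1** [1, 20] *The mapping $T$ is averaged and $\operatorname{Fix}T=\Omega$. The sequence (1.2) is Fejér monotone and converges weakly to a point of $\Omega$.*

**Lemma 2.2** [8] *If $T:H\to H$ is nonexpansive and has a fixed point, then the sequence*

$$h_0=x_0,\qquad h_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Th_k \tag{2.2}$$

*converges strongly to $P_{\operatorname{Fix}T}x_0$.*

Scheme (2.2) is the explicit scheme in (1.1) with $F=I$ and $\gamma f\equiv x_0$.

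**Lemma 2.3** [20] *If $M$ is maximal monotone and strongly monotone, and $\varphi:H\to\mathbb R$ is continuous and convex, then each of $M$ and $\partial\varphi+M$ has exactly one zero.*

Let $\mathcal C$ be the class of continuous convex functions $\varphi:H\to\mathbb R$ with $\min\varphi=0$. We regard $\varphi\in\mathcal C$ as the instance of (2.1) with $\Theta=0$ and $A=B=R=0$. Then $\Omega=\varphi^{-1}(0)$ and $T=\operatorname{prox}_{\mu\varphi}$. All lower bounds will be proved within $\mathcal C$, with the following generous access to $\varphi$.

A *query* is a maximal monotone, strongly monotone operator $M$. Its zero is called its *centre*. The *reply* is the point $p$ with

$$0\in\partial\varphi(p)+Mp,$$

together with the germ of $\varphi$ at $p$. The following are examples.

- If $M$ is the normal cone operator of $\{x\}$, the reply gives $\varphi(x)$, $\partial\varphi(x)$ and all existing derivatives at $x$.
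- If $M=(I-x)/\lambda$, the reply gives $\operatorname{prox}_{\lambda\varphi}x$.
- If $M=(t/\mu)(F-\gamma f)$, the reply solves the implicit scheme in (1.1) exactly, with $x_t=[I-t(F-\gamma f)]p$.

A *method* makes one query at each step $n\geq1$ and then outputs a point $y_n\in H$. Queries and outputs are arbitrary functions of the replies received so far. No continuity, computability or bound on memory is required. A method that makes several queries per iteration is included by repeating its outputs.

A *randomized method* is a family of methods indexed by a seed $\xi$, uniformly distributed in $[0,1]$. We assume that its centres and outputs are measurable in $\xi$ whenever the successive queries are answered from any prescribed sequence of functions in $\mathcal C$.

## 3 Main results

We fix one deterministic method, called the *base method*, and denote its outputs by $x_1,x_2,\dots$. The following conditions are used.

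**Condition 3.1** $H$ is separable and infinite-dimensional, and a starting point $x_0\in H$ is fixed. We write $d=\operatorname{dist}(x_0,\Omega)$.

**Condition 3.2** For every $\varphi\in\mathcal C$, the sequence $\{x_k\}$ converges weakly to a point $W\in\Omega$.

**Condition 3.3** For every $\varphi\in\mathcal C$ and every recession direction $v$ of $\Omega$, the sequence $\{\langle x_k,v\rangle\}_{k\ge0}$ is nondecreasing.

**Condition 3.4** For every $\varphi\in\mathcal C$, we have $\|W-P_\Omega x_0\|\le d$.

**Remark 3.1** Every Fejér monotone method satisfying Condition 3.2 satisfies Conditions 3.3 and 3.4. For the first, expand $\|x_{k+1}-p-tv\|^2\le\|x_k-p-tv\|^2$ and let $t\to\infty$. For the second, use $\|x_k-P_\Omega x_0\|\le d$. In particular, all the conditions hold for (1.2).

Condition 3.3 also holds for every inertial method

$$x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\lambda_k\eta_k,\qquad x_{-1}=x_0,\quad\beta_k,\lambda_k\ge0,$$

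where $\eta_k$ is a subgradient of $\varphi$ at any point. Indeed, $\varphi$ is constant on $p+\mathbb R_+v$ for $p\in\Omega$. Hence $\langle\eta_k,v\rangle\le0$, and the claim follows by induction.

We begin with the positive result. Fix an orthonormal basis $\{u_j\}$ of $H$, and write $z^j=\langle z,u_j\rangle$. For $c\ge0$, define

$$\tau_c(z)=\sum_j\operatorname{sgn}(z^j)\min\Big\{|z^j|,\ \Big(c-\sum_{l<j}(z^l)^2\Big)_+^{1/2}\Big\}u_j.$$

Thus $\tau_c$ keeps the coordinates of $z$, in order, until their squares add up to $c$.

**Algorithm 3.2** Let $0\le s\le s'$. Generate $\{h_k\}$ by (2.2) alongside $\{x_k\}$, put $d_k=\|x_0-h_k\|$, and define

$$y_k=h_k+\tfrac12\big[\tau_{sd_k^2}(x_k-h_k)+\tau_{s'd_k^2}(x_k-h_k)\big]. \tag{3.1}$$

**Theorem 3.3** *Assume Condition 3.1. Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}T=\Omega\neq\emptyset$, and let $x_k\rightharpoonup W$. If*

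$$sd^2\le\|W-P_\Omega x_0\|^2\le s'd^2,$$

*then the sequence (3.1) satisfies*

$$\limsup_{k\to\infty}\|y_k-W\|\le\tfrac12\sqrt{s'-s}\;d.$$

*In particular, if the hypothesis holds with $s=s'$, then $y_k\to W$ strongly.*

*Proof* We have $\|\tau_c(z)\|^2=\min\{c,\|z\|^2\}$, and $\tau_c(z)=z$ when $c\ge\|z\|^2$. Since $\langle\tau_c(z),z-\tau_c(z)\rangle\ge0$, we also have

$$\|z-\tau_c(z)\|^2\le\|z\|^2-\|\tau_c(z)\|^2. \tag{3.2}$$

The $j$th coordinate of $\tau_c(z)$ is a continuous function of $c,z^1,\dots,z^j$. Hence $c_k\to c$ and $z_k\rightharpoonup z$ imply $\tau_{c_k}(z_k)\rightharpoonup\tau_c(z)$.

Put $z=W-P_\Omega x_0$, and let $p_k$ and $q_k$ be the two terms in brackets in (3.1). By Lemma 2.2, $h_k\to P_\Omega x_0$, $d_k\to d$ and $x_k-h_k\rightharpoonup z$. Therefore

$$p_k\rightharpoonup p:=\tau_{sd^2}(z),\qquad q_k\rightharpoonup z.$$

Since $\|p_k\|^2\le sd_k^2\to sd^2=\|p\|^2$, the convergence of $\{p_k\}$ is strong. It follows that $\langle p_k-z,q_k-z\rangle\to0$. Moreover, by (3.2) and the weak convergence of $\{q_k\}$,

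$$\|p-z\|^2\le\|z\|^2-sd^2,\qquad\limsup_k\|q_k-z\|^2\le s'd^2-\|z\|^2.$$

Adding these estimates gives

$$4\limsup_k\|y_k-W\|^2=\limsup_k\|(p_k-z)+(q_k-z)\|^2\le(s'-s)d^2.$$

This completes the proof. □

The next two theorems show that Algorithm 3.2 cannot be improved.

**Theorem 3.4** *Assume Conditions 3.1–3.4. Let $\Lambda=\{1,\dots,L\}$ or $\Lambda=\mathbb N$, and let $r_i\ge0$ for $i\in\Lambda$. The following are equivalent.*

(a) *There are methods $\{y_n^i\}$, $i\in\Lambda$, such that for every $\varphi\in\mathcal C$ some $i$ satisfies*
$$\limsup_{n\to\infty}\|y_n^i-W\|\le r_id.$$

(b) $\sum_{i\in\Lambda}r_i^2\ge1/4$.

*The implication* (a)⇒(b) *does not require Condition 3.4.*

**Theorem 3.5** *Assume Conditions 3.1–3.4. Put $\pi(r)=1/\lceil1/(4r^2)\rceil$ for $r>0$, and $\pi(0)=0$. For every $r\ge0$,*

$$\max_{\text{randomized methods}}\ \min_{\varphi\in\mathcal C}\ \mathbb P\Big(\limsup_{n\to\infty}\|y_n-W\|\le rd\Big)=\pi(r).$$

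*Even without Condition 3.4, every randomized method has a problem on which this probability is at most $\pi(r)$.*

**Remark 3.6** The methods that attain these bounds are instances of Algorithm 3.2. For the base method (1.2) they only evaluate $T$, so they work on all problems (2.1). Both theorems therefore hold for that whole class.

For a single method and a Fejér monotone base method, the optimal constant $1/2$ is also attained by the midpoint $(h_k+x_k)/2$. Indeed,

$$\lim_k\|h_k+x_k-2W\|^2=\lim_k\|x_k-P_\Omega x_0\|^2\le d^2.$$

We now construct the problems used in the lower bounds. Fix $\varepsilon\in(0,1/10]$ and weights $w_i>0$, $i\in\Lambda$, with $\sum_iw_i^2=1$. Place the origin so that $\|x_0\|=1$. Choose an orthonormal basis consisting of a vector $e_*$ and vectors $e_{i,j}$, $i\in\Lambda$, $j\ge0$, such that

$$x_0=\sum_iw_ie_{i,0}.$$

Let $P_i$ be the projection onto $\overline{\operatorname{span}}\{e_{i,j}:j\ge0\}$.

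For integers $j\geq0$ and $0\le q<N$, put $\theta=\pi/(2N)$. A *wedge* is a closed convex cone of the form

$$K(i,j,N,q)=\Big\{x:\ P_ix\in\mathbb R_+\big(\cos(q\theta)e_{i,j}+\sin(q\theta)e_{i,j+1}\big)+\mathbb R_+e_{i,j+1}+\overline{\operatorname{span}}\{e_{i,l}:l>j+1\}\Big\}.$$

For an irrational $\zeta\in(0,\varepsilon)$, let $Z_l$ be the set of all $x$ such that $\langle x,e_*\rangle$ lies in the closed dyadic interval of length $2^{-l}$ containing $\zeta$.

We call a function $g$ *$\zeta$-admissible* if it is given as the supremum of the following *terms*:

- the functions $2^{-l}\operatorname{dist}(\cdot,Z_l)$ for all $l\ge1$;
- a finite or countable list of functions $\kappa\operatorname{dist}(\cdot,K)$, where $K$ is a wedge and $\kappa\in(0,1]$ is rational.

We require that only finitely many coefficients exceed any given positive number.

Such a $g$ is nonnegative, convex and 1-Lipschitz, and it vanishes at $\zeta e_*$. The associated problem is $\varphi=g^2/2\in\mathcal C$. Its solution set is the intersection of the listed wedges with the hyperplane $\langle x,e_*\rangle=\zeta$. In particular,

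$$d\le\|x_0-\zeta e_*\|\le1+\varepsilon. \tag{3.3}$$

Every vector orthogonal to $e_*$ that lies in all the listed wedges is a recession direction of $\Omega$.

For $n\ge2$, the *truncation* $g^{[n]}$ is the maximum of the terms whose coefficient exceeds $2^{-n}$. Every term vanishes at $\zeta e_*$, so

$$g^{[n]}(x)\le g(x)\le\max\{g^{[n]}(x),\,2^{-n}(\|x\|+1)\}. \tag{3.4}$$

As $\zeta$, $g$ and $n$ vary, only countably many truncations occur.

The number $\zeta$ serves to prevent a method from ever querying an exact solution.

**Lemma 3.7** *Given countably many methods, deterministic or randomized, one can choose $\zeta$ so that the following holds outside a single null set of seeds. For each of these methods, each $\zeta$-admissible $g$ and each $k$, there is $n$ such that the first $k$ outputs are the same for all $\zeta$-admissible $\tilde g$ with $\tilde g^{[n]}=g^{[n]}$.*

*Proof* First consider a $\zeta$-admissible $g$ and one query $M$ whose centre $c$ satisfies $\langle c,e_*\rangle\ne\zeta$. Let $p$ be the point in the reply.

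We claim that $g(p)>0$. Otherwise $0\le\varphi(x)\le\|x-p\|^2/2$ for all $x$, so $\partial\varphi(p)=\{0\}$. Then $0\in Mp$, and hence $p=c$. This is impossible, because $g(c)>0$.

Take any $n\geq 2$ such that

$$2^{-n}(\|p\|+1)<g(p). \tag{3.5}$$

By (3.4) and continuity, $g^{[n]}(x)>2^{-n}(\|x\|+1)$ near $p$. Thus $g$, $g^{[n]}$ and every admissible $\tilde g$ with $\tilde g^{[n]}=g^{[n]}$ coincide near $p$. By the uniqueness in Lemma 2.3, they all give the same reply to $M$.

Now take one of the methods and a finite, possibly empty, sequence of truncations. Answer its successive queries from these truncations, and consider the $e_*$-coordinate of the centre of its next query. This defines countably many real random variables in all, and each has at most countably many atoms. Choose an irrational $\zeta\in(0,\varepsilon)$ that is not an atom of any of them. Outside one null set of seeds, none of them equals $\zeta$.

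Fix such a seed and a $\zeta$-admissible $g$. By induction, every centre in the run lies off the hyperplane $\langle x,e_*\rangle=\zeta$, and every reply is the reply of a truncation. It remains to choose $n$ satisfying (3.5) for the first $k$ replies. □

Let $\mathcal B=\{0,1\}^{\Lambda\times\mathbb N}$ carry the product topology. We call row $i$ of $b\in\mathcal B$ *finite* or *infinite* according to the number of ones that it contains. The next lemma encodes this distinction in the weak limit.

**Lemma 3.8** *Assume Conditions 3.1–3.3, and let countably many methods, deterministic or randomized, be given. There are $\zeta$ and $\zeta$-admissible functions $g_b$, $b\in\mathcal B$, such that the problems $\varphi_b=g_b^2/2$ have the following properties.*

(1) *If row $i$ of $b$ is infinite, then $P_i\Omega=\{0\}$. In particular, $P_iW=0$.*

(2) *If row $i$ of $b$ is finite, then $\|P_iW\|\ge(1-\varepsilon)w_i$.*

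(3) *Outside a single null set of seeds, each output of each given method is a locally constant function of $b$.*

*Proof* Choose $\zeta$ by Lemma 3.7 for the given methods together with the base method. Enumerate the positions in $\Lambda\times\mathbb N$ by $\nu=1,2,\dots$.

We process the entries of $b$ in this order. We maintain a finite list of wedge terms, which defines the *current problem*, and a *current time* $k$. Initially the list is empty and $k=0$. An entry $0$ causes no action. An entry $1$ in row $i$ causes a *turn* in that row, described below.

Two rules govern the coefficients.

- Terms added for the $\nu$th entry have coefficients at most $2^{-\nu}$.
- Whenever the current time is advanced to $k$, we apply Lemma 3.7 to the current problem and the first $k$ outputs of the base method. We obtain an integer $n$ and require all later coefficients to be at most $2^{-n}$.

The second rule ensures that $x_0,\dots,x_k$ are iterates of the base method for every later problem, including the final one. All choices are made by fixed rules, so they depend only on the entries already processed.

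Put
$$a_{i,j}=w_i(1-\varepsilon+\varepsilon2^{-j}).$$
We show inductively that, when $j$ turns in row $i$ have been completed, there is a time $k_0$, no later than the current time, with

$$\langle x_{k_0},e_{i,j}\rangle\ge a_{i,j}. \tag{3.6}$$

For $j=0$, take $k_0=0$.

Suppose that the next turn in row $i$ is due. All wedges listed so far contain

$$\mathbb R_+e_{i,j}+\overline{\operatorname{span}}\{e_{i,l}:l>j\}. \tag{3.7}$$

This is clear both for wedges from the earlier turns in row $i$ and for wedges from other rows. Hence $e_{i,j}$ is a recession direction for the current problem. By Condition 3.3, (3.6) also holds at the current time.

Choose $N$ so large that $\theta=\pi/(2N)$ satisfies $\frac32N\theta^2\le a_{i,j}-a_{i,j+1}$. Put

$$v_q=\cos(q\theta)e_{i,j}+\sin(q\theta)e_{i,j+1},\qquad t_q=-\sin(q\theta)e_{i,j}+\cos(q\theta)e_{i,j+1}.$$

The turn consists of steps $q=0,\dots,N-1$. At the start of step $q$, the current time $k$ will satisfy

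$$\langle x_k,v_q\rangle\ge c_q:=a_{i,j}-\tfrac32q\theta^2. \tag{3.8}$$

We have just checked this for $q=0$. Note that $0<c_q\le1$.

In step $q$, add a term for the wedge $K(i,j,N,q)$, with a coefficient obeying the two rules. For the new problem, $v_q$ lies in every listed wedge, so it is a recession direction. Also, $\langle\cdot,t_q\rangle\ge0$ on the new wedge, and hence at the weak limit of the base method. By Conditions 3.2 and 3.3, there is $k'>k$ such that

$$\langle x_{k'},t_q\rangle>-\theta,\qquad\langle x_{k'},v_q\rangle\ge c_q. \tag{3.9}$$

Since $v_{q+1}=\cos\theta\,v_q+\sin\theta\,t_q$, it follows that

$$\langle x_{k'},v_{q+1}\rangle\ge c_q\cos\theta-\theta\sin\theta\ge c_q-\tfrac32\theta^2=c_{q+1}.$$

Advance the current time to $k'$. This proves (3.8) for $q+1$. After $N$ steps we have $v_N=e_{i,j+1}$ and $c_N\ge a_{i,j+1}$, which proves (3.6) for $j+1$.

Let $g_b$ be the supremum of all the resulting terms. It is $\zeta$-admissible by the first rule.

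If row $i$ is infinite, then $P_i\Omega\subset\overline{\operatorname{span}}\{e_{i,l}:l\ge j\}$ for every $j$. This gives (1).

If row $i$ contains exactly $j$ ones, then all listed wedges contain (3.7). So $e_{i,j}$ is a recession direction for $\varphi_b$. By (3.6) and Condition 3.3,
$$\langle W,e_{i,j}\rangle\ge a_{i,j}\geq(1-\varepsilon)w_i.$$
This gives (2).

Finally, if $b$ and $b'$ agree in their first $n$ entries, then $g_b^{[n]}=g_{b'}^{[n]}$ by the first rule. Hence (3) follows from Lemma 3.7. □

The last ingredient is a diagonal argument.

**Lemma 3.9** *For each $n\ge1$, let $\Psi_n:\mathcal B\to\mathbb R^{m_n}$ be continuous, and let $S_n$ assign a subset of $\Lambda$ to each vector in $\mathbb R^{m_n}$. There are $b\in\mathcal B$ and vectors $\psi_n$ with $\|\psi_n-\Psi_n(b)\|_\infty\le1/n$ such that row $i$ of $b$ is infinite exactly when $i\in S_n(\psi_n)$ for infinitely many $n$.*

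*Consequently, for any continuous real functions $\Psi_{i,n}$ on $\mathcal B$, there is $b$ such that each $i\in\Lambda$ satisfies one of the following:*

$$\begin{aligned}&\text{row } i\text{ is infinite and }\ \limsup_n\Psi_{i,n}(b)\ge w_i/2;\\&\text{row } i\text{ is finite and }\ \limsup_n\Psi_{i,n}(b)\le w_i/2.\end{aligned} \tag{3.10}$$

*Proof* Since $\mathcal B$ is compact, there are $J_1<J_2<\cdots$ such that $\Psi_n$ varies by at most $1/n$ among arrays that agree in all columns $j<J_n$.

Define the columns of $b$ successively. Columns not among the $J_n$ are zero. When the columns $j<J_n$ have been defined, complete them by zeros and let $\psi_n$ be the value of $\Psi_n$ at the resulting array. Put $b_{i,J_n}=1$ exactly when $i\in S_n(\psi_n)$. This proves the first assertion.

For the second, take $\Psi_n=(\Psi_{i,n})_{i\in\Lambda,\,i\le n}$ and $S_n(\psi)=\{i\in\Lambda:i\le n,\ \psi_i\ge w_i/2\}$. □

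We can now prove the two theorems.

*Proof of Theorem 3.4* Assume (b). There are closed intervals $[s_i,s_i']\subset[0,\infty)$ of lengths at most $4r_i^2$ that cover $[0,1]$. To obtain them, choose $i_0$ with $r_{i_0}>0$, give it the interval $[(1-4r_{i_0}^2)_+,1]$, and lay the other intervals end to end starting from $0$.

Let method $i$ be Algorithm 3.2 with parameters $s_i,s_i'$. By Condition 3.4, on every problem some $i$ satisfies the hypothesis of Theorem 3.3. This proves (a).

Conversely, assume $\sum_ir_i^2<1/4$, and let any methods $\{y_n^i\}$ be given. We can choose $\varepsilon$ and positive weights with $\sum_iw_i^2=1$ so that

$$(\tfrac12-\varepsilon)w_i>(1+\varepsilon)r_i,\qquad\forall i\in\Lambda.$$

Take the problems of Lemma 3.8. By part (3), the functions $\Psi_{i,n}(b)=\|P_iy_n^i\|$ are continuous. Choose $b$ as in (3.10).

If row $i$ is infinite, then $P_iW=0$, while $\limsup_n\|P_iy_n^i\|\ge w_i/2$. If row $i$ is finite, then $\|P_iW\|\ge(1-\varepsilon)w_i$, while $\limsup_n\|P_iy_n^i\|\le w_i/2$. In either case, using (3.3),

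$$\limsup_n\|y_n^i-W\|\ge(\tfrac12-\varepsilon)w_i>r_id. \tag{3.11}$$

This holds for all $i$ on the single problem $\varphi_b$, so (a) fails. □

*Proof of Theorem 3.5* For $r>0$, Theorem 3.4 provides $\lceil1/(4r^2)\rceil$ methods, one of which has asymptotic error at most $rd$. Choosing among them uniformly gives success probability at least $\pi(r)$.

It remains to find, for an arbitrary randomized method, a problem with success probability at most $\pi(r)$. There is nothing to prove when $r\ge1/2$.

*Case 1: $0<r<1/2$.* Put
$$L=\lceil1/(4r^2)\rceil-1,\qquad\Lambda=\{1,\dots,L\},\qquad w_i=w=L^{-1/2}.$$
Then $r<w/2$. Choose $\varepsilon$ so that $\rho:=r(1+\varepsilon)+2\varepsilon<w/2$, and take the problems of Lemma 3.8.

Define the 1-Lipschitz mapping
$$\Gamma:H\to\mathbb R^L,\qquad\Gamma(y)=\big(\min\{\|P_iy\|,w\}\big)_{i\le L}.$$
For $0\le l\le L$, let $z_l\in\mathbb R^L$ have its first $l$ coordinates equal to $w$ and the others zero. These points are at mutual distances at least $w$. Hence there are continuous functions $\chi_l\ge0$ with $\sum_l\chi_l\le1$ such that $\chi_l=1$ on the closed ball of radius $\rho$ about $z_l$.

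By Lemma 3.8(3) and dominated convergence, the functions

$$\Psi_{l,n}(b)=\mathbb E\,\chi_l(\Gamma(y_n))$$

are continuous. Their sum over $l$ is at most $1$. Apply Lemma 3.9 to $\Psi_n=(\Psi_{l,n})_{0\le l\le L}$ with $S_n(\psi)=\{i\in\Lambda:i>l(\psi)\}$, where $l(\psi)$ is the least index minimizing $\psi_l$. With $l_n=l(\psi_n)$, we obtain

$$\Psi_{l_n,n}(b)\le\frac1{L+1}+\frac2n.$$

Let $l=\liminf_nl_n$. The rows $i\le l$ are finite and the others are infinite. Thus $\|\Gamma(W)-z_l\|\le\varepsilon$ by Lemma 3.8. On the event $\limsup_n\|y_n-W\|\le rd$, we therefore have $\chi_l(\Gamma(y_n))=1$ for all large $n$. Since $l_n=l$ infinitely often, Fatou's lemma bounds the probability of this event by

$$\liminf_n\Psi_{l,n}(b)\le\frac1{L+1}=\pi(r).$$

*Case 2: $r=0$.* Let $\{D_i\}_{i\in\mathbb N}$ enumerate the dyadic subintervals of $[0,1]$. Take $\Lambda=\mathbb N$, $\varepsilon=1/10$, any positive weights with $\sum_i w_i^2=1$, and the problems of Lemma 3.8. The functions

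$$\Psi_{i,n}(b)=\frac1{|D_i|}\int_{D_i}\min\{\|P_iy_n\|,w_i\}\,d\xi$$

are continuous. Choose $b$ as in (3.10).

Suppose that $y_n\to W$ strongly on a set of seeds of positive measure. By the Lebesgue density theorem, this set fills more than nine tenths of some $D_i$. If row $i$ is infinite, then $\limsup_n\Psi_{i,n}(b)\le0.1w_i$. If it is finite, then $\liminf_n\Psi_{i,n}(b)\ge0.81w_i$. Both conclusions contradict (3.10). This completes the proof. □

The obstruction is not confined to the point $W$. It applies to every selection that is nonexpansive in the starting point and constant along orbits.

**Corollary 3.10** *Assume Condition 3.1, and write $T=\operatorname{prox}_\varphi$. No method converges strongly, for every $\varphi\in\mathcal C$, to a point $y\in\Omega$ satisfying*

$$\|y-p\|\le\|T^kx_0-p\|,\qquad\forall p\in\Omega,\ k\ge0.$$

*In particular, its limit cannot always have the form $Qx_0$ with $Q$ a nonexpansive retraction onto $\Omega$ such that $QT=Q$.*

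*Proof* Suppose that such a method exists. Use the base method $x_k=T^kx_0$, with $\Lambda=\{1\}$ and $\varepsilon=1/100$. The first inequality in (3.11) gives a problem $\varphi_b$ on which $\|y-W\|\ge0.49$.

If the row of $b$ is infinite, then $\Omega=\{\zeta e_*\}$, so $y=W$. If it is finite, then taking $p=W$ gives

$$\begin{aligned}\|y-W\|^2&\le\lim_k\|x_k-W\|^2=\lim_k\|x_k-\zeta e_*\|^2-\|W-\zeta e_*\|^2\\&\le1+\varepsilon^2-(1-\varepsilon)^2=0.02.\end{aligned}$$

Both cases are contradictory. The last assertion follows from $Qx_0=QT^kx_0$ and $Qp=p$. □

Next we show that even a complete program for the problem does not help. Points, sequences and nonexpansive mappings in $\ell_2$ are called *computable* if a Turing machine approximates their values, to any prescribed accuracy in norm, by finitely supported rational vectors. For mappings, the inputs are also such vectors.

**Theorem 3.11** *In $H=\ell_2$ there are $\varphi\in\mathcal C$ and a computable point $x_0$ such that $\operatorname{prox}_\varphi$ is computable, but no computable sequence converges strongly to the weak limit of $x_{k+1}=\operatorname{prox}_\varphi x_k$.*

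*Proof* Relabel the standard basis computably. Take
$$\Lambda=\mathbb N,\qquad w_i=\sqrt3\,2^{-i},\qquad\varepsilon=1/10,\qquad\zeta=\sqrt2/20.$$
Put $b_{i,j}=1$ exactly when the $i$th enumerating Turing machine lists a new integer at step $j$. The array $b$ is computable. The set of its finite rows is $\Sigma^0_2$-complete, so it is not the pointwise limit of a computable sequence of guesses [21].

Carry out the construction of Lemma 3.8 for this $b$. The special choice of $\zeta$ was needed there only to ensure $g(p)>0$ at the replies. Here this holds automatically: $x_0\notin\Omega$, and $\operatorname{prox}_\varphi x\in\Omega$ implies $x\in\Omega$.

We check that the construction is effective. Each truncation is an explicit convex function of finitely many coordinates. Hence the proximal mapping of $\varphi^{[n]}=(g^{[n]})^2/2$ is computable by finite-dimensional strongly convex minimization.

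Let $p=\operatorname{prox}_\varphi x$ and $p'=\operatorname{prox}_{\varphi^{[n]}}x$. Since $\zeta e_*$ minimizes both functions, $\|p'\|\le\|x\|+2$. Adding the strong convexity inequalities at $p$ and $p'$, and using (3.4), gives

$$\|p-p'\|^2\le(\varphi-\varphi^{[n]})(p')-(\varphi-\varphi^{[n]})(p)\le4^{-n}(\|x\|+3)^2. \tag{3.12}$$

Thus the iterates of each intermediate problem are computable from its list of terms.

The integer $N$ in each turn can be chosen explicitly. The other choices require finding $k'$ satisfying the first inequality in (3.9), and $n$ satisfying (3.5) for finitely many replies. These are strict inequalities between computable reals, and they have solutions, so both searches terminate. The final truncation $g_b^{[n]}$ is known after $n$ entries have been processed. By (3.12), $\operatorname{prox}_{\varphi_b}$ is computable.

If a computable sequence $\{y_n\}$ converged strongly to $W$, we could compare $\|P_iy_n\|$ with $w_i/2$, to accuracy $1/n$. By Lemma 3.8(1) and (2), this would decide in the limit whether row $i$ is finite. This is a contradiction. □

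By contrast, for the same problem, the computable sequence (2.2) converges strongly to $P_\Omega x_0$.

**Remark 3.12** The lower bounds extend to two further classical settings.

(1) *Smooth minimization.* The Moreau envelope of $\varphi$ has the same minimizers as $\varphi$ and has the 1-Lipschitz gradient $I-\operatorname{prox}_\varphi$. Its value, its gradient and any of its proximal points can each be obtained from one query to $\varphi$. Gradient descent on the envelope, with a constant step in $(0,2)$, satisfies Conditions 3.2 and 3.3. So does Nesterov's method with unit step and inertia $(k-1)/(k+a)$, $a>2$, by [22] and Remark 3.1. The lower bounds therefore hold for the weak limits of these methods on smooth convex functions, against all methods using values, gradients and proximal points.

(2) *Alternating projections.* One may also allow queries asking for the projection $(p,\rho)$ of $(x,t)$ onto $\operatorname{epi}\varphi$, with centre $x$. This reply is determined by $\varphi$ near $p$, and $x-p\in(\rho-t)\partial\varphi(p)$. Hence the proof of Lemma 3.7 is unchanged. Alternating projections between $\operatorname{epi}\varphi$ and $H\times\{0\}$ are Fejér monotone and converge weakly to a point of $\Omega\times\{0\}$ [20]. So the lower bounds hold for their limit too.

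The hard problems in Theorems 3.4 and 3.5 depend on the methods, as they must, and their solution sets may be unbounded. Infinite dimension is essential, since in finite dimension the base method itself converges strongly.

## References

1. Yao, Y, Kang, JI, Cho, YJ, Liou, YC: Composite schemes for variational inequalities over equilibrium problems and variational inclusions. J. Inequal. Appl. **2013**, 414 (2013)
2. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
3. Baillon, JB: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369-376 (1978)
4. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
5. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
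6. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
7. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
8. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
9. Solodov, MV, Svaiter, BF: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189-202 (2000)
10. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
11. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
12. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
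13. Takahashi, W, Toyoda, M: Weak convergence theorems for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **118**, 417-428 (2003)
14. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4), 20 (2015)
15. Kreuzer, AP: On the strength of weak compactness. Computability **1**, 171-179 (2012)
16. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
17. Gold, EM: Limiting recursion. J. Symb. Log. **30**, 28-48 (1965)
18. Hansen, AC: On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. J. Am. Math. Soc. **24**, 81-124 (2011)
19. Ivanov, VK: On linear problems which are not well-posed. Dokl. Akad. Nauk SSSR **145**, 270-272 (1962)
20. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
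21. Soare, RI: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
22. Chambolle, A, Dossal, C: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968-982 (2015)
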